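# Spectral Clipping and a Short Proof of the Window Bound for Greedy Determinant Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Khanna (2026) bounds the gap between the greedy and the optimal determinant in terms of the stable-rank windows of the input matrix. We give a short, self-contained proof of that theorem.

The proof rests on one observation: after rescaling, the endpoint of a window is the trace of the matrix obtained by clipping all eigenvalues at 1. A single trace comparison then bounds every greedy pivot, with no Nyström matrices, tail-sum estimates, or case distinction. The resulting inequality is stronger than the original, and it contains the separately proved order-0 stable-rank bound.

We also simplify the accompanying worst-case example so that it can be verified directly.

## 1. Introduction

Given $A=[v_1,\dots,v_n]\in\mathbb R^{d\times n}$ and $M:=A^\top A$, determinant maximization asks for a set $S$ of $k$ columns that maximizes $\det(M_{SS})$. The greedy algorithm repeatedly takes the column farthest from the span of its earlier choices. Its determinant is always within a factor $(k!)^2$ of the optimum, and it can be exponentially suboptimal (Çivril and Magdon-Ismail, 2009).

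Khanna (2026) gives guarantees that depend on the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $M$ through the quantities

$$\mathrm{sr}_s(M):=\lambda_{s+1}^{-1}\sum_{i>s}\lambda_i,\qquad t_s:=s+\mathrm{sr}_s(M).$$

The main theorem of that paper bounds the greedy–optimal gap when $s<k<t_s$. Its proof follows the two summands of $t_s$: it splits the spectrum into a head and a tail, and treats the first $s$ greedy steps separately from the rest.

Our starting point is that the two summands form a single trace:

$$t_s=\sum_{i=1}^n\min\Big\{\frac{\lambda_i}{\lambda_{s+1}},\,1\Big\}.$$

Normalize so that $\lambda_{s+1}=1$. Then $AA^\top$ dominates a matrix of trace $t_s$ whose eigenvalues are at most 1. Projecting out $r$ directions removes at most $r$ from that trace, so one of the $n-r$ unselected columns has squared residual at least $(t_s-r)/(n-r)$. This is the only estimate on the greedy algorithm that we need.

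### 1.1. Contributions

- **A short proof of the window bound.** We prove Theorem 1 of Khanna (2026) in full, using one pivot estimate that holds at every step.
- **A sharper inequality from the same argument.** The proof gives a product bound that needs no right-edge penalty, remains valid at $k=t_s$, and reduces to the order-0 guarantee when $s=0$.
- **A directly verifiable cliff.** Independently of the upper bound, we reweight Engler's example so that its spectrum, greedy path, and determinant ratio are explicit.

## 2. Related Work

**Stable-rank windows.** Dereziński, Khanna and Mahoney (2020) used these windows to study column subset selection. Khanna (2026) applied them to greedy determinant maximization, and gave the only earlier proof of the window bound that we know. We keep its outer framework: multiply the pivots, bound a maximum by an average, and control the optimum by interlacing. We also reuse its comparison of a sum with an integral, solely to put our bound into the original form.

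**Trace arguments.** Finding a vector far from a subspace by averaging is the idea behind the lemma of Dvoretzky and Rogers (1950) for isotropic systems; see also Fodor, Naszódi and Zarnócz (2018). Thresholding eigenvalues is a standard device associated with the maximum principle of Fan (1949) and its dual formulations (cf. Overton and Womersley, 1993). Neither technique is new. Our contribution is to recognize $t_s$ as a clipped trace, which lets the isotropic argument run in every window.

**Column-pivoted QR.** The greedy algorithm is QR factorization with column pivoting. Engler (1997) analyzed it and gave the Hadamard example that we adapt. Ipsen and Saibaba (2026) obtain different guarantees from submodularity of the log-volume. Gilles (2026) combines pivot products with interlacing to bound residuals from above, whereas we need lower bounds on the pivots.

## 3. Setup and Notation

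Let $A$, $M$ and $\lambda_i$ be as above. The endpoint $t_s$ is defined for $0\le s<\operatorname{rank}(M)$. We assume $1\le k\le\operatorname{rank}(M)$. This is automatic under the hypothesis of Theorem 1, because $t_s\le\operatorname{rank}(M)$.

**Greedy selection.** Start with $S_0=\emptyset$, and let $P_r$ be the orthogonal projection onto $\operatorname{span}\{v_j:j\in S_r\}$. The set $S_{r+1}$ is obtained by adding an index that attains the pivot

$$p_{r+1}:=\max_{j\notin S_r}\|(I-P_r)v_j\|^2,$$

with ties broken arbitrarily. The first $k$ pivots are positive, so $\operatorname{tr}P_r=r$ for $r\le k$. For the output $S_{\rm gr}:=S_k$, Gram–Schmidt orthogonalization gives

$$\det(M_{S_{\rm gr}S_{\rm gr}})=p_1p_2\cdots p_k.\tag{1}$$

**Two standard facts.** The upper bound uses the following.

- *Trace monotonicity.* If $X\preceq Y$ and $Q$ is an orthogonal projection, then $\operatorname{tr}(QX)\le\operatorname{tr}(QY)$. To see this, sum $x^\top Xx\le x^\top Yx$ over an orthonormal basis of the range of $Q$.
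- *Cauchy interlacing.* The $i$-th largest eigenvalue of a principal submatrix of $M$ is at most $\lambda_i$ (Horn and Johnson, 2013, Section 4.3).

**Falling factorial.** We write $(x)_k:=x(x-1)\cdots(x-k+1)$ and $\binom xk:=(x)_k/k!$. Empty products equal 1.

## 4. Main Results

**Goal.** We seek upper and lower bounds on

$$\mathsf{gap}(M,k):=\frac{\max_{|S|=k}\det(M_{SS})}{\det(M_{S_{\rm gr}S_{\rm gr}})}.$$

The original theorem is stated using the head average $H_s:=\frac1s\sum_{i\le s}\lambda_i$, with $H_0:=1$, and the penalty

$$\Psi_{\rm right}(m,\delta):=m-\delta\log\Big(1+\frac m\delta\Big).$$

### 4.1. Spectral Valleys: The window bound by clipping

**Theorem 1 (Upper Bound)** *Let $0\le s<k$ and suppose $t_s>k-1$. Then*

$$\mathsf{gap}(M,k)\ \le\ \frac{(n)_k}{(t_s)_k}\,\prod_{i=1}^s\frac{\lambda_i}{\lambda_{s+1}}.\tag{2}$$

*In particular, if $k<t_s$, then with $m:=k-s$ and $\delta:=t_s-k$,*

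$$\log\mathsf{gap}(M,k)\le s\log\frac{H_s}{\lambda_{s+1}}+\log(n)_k-\log(s!)-m\log m+\Psi_{\rm right}(m,\delta).\tag{3}$$

*Either bound may be minimized over its admissible values of $s$.*

**Discussion.** Inequality (3) is Theorem 1 of Khanna (2026), with the same hypotheses and constants. Our proof, given in Appendix A.1, removes three parts of the original argument.

1. The original forms a Nyström approximation at each step, and uses its rank and eigenvalue monotonicity to bound the residual trace by a spectral tail. We compare $AA^\top$ with one fixed matrix.
2. The original estimates that tail differently for $r<s$ and $r\ge s$, and then merges two partial products. After clipping, the head eigenvalues are just $s$ ones, and all steps are alike.
3. The original bounds the optimum by two applications of the AM–GM inequality. Inequality (2) needs neither. One application remains in passing to (3), where it introduces $H_s$.

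The removed estimates were also lossy. The bound on the gap in (2) is smaller than the one from (3) by a factor of at least

$$\binom{t_s}{s}\Big(1+\frac{\delta}{m}\Big)^m.\tag{4}$$

For example, take $M=I_n$ and $k<n$. Then (2) gives the exact value 1, while the bound from (3) is at least $(n/k)^k$ in every window.

Setting $s=0$ in (2) gives $\mathsf{gap}(M,k)\le (n)_k/(\mathrm{sr}_0(M))_k$. This is the spectral part of Theorem 3 of Khanna (2026), which therefore needs no separate proof.

### 4.2. Spectral Cliffs: An explicit example

**Theorem 2 (Exponential Failure)** *Let $m\ge2$ be a power of two and let $q\ge2$ be an integer. There is a matrix $C\in\mathbb R^{m\times(q+1)m}$ whose Gram matrix $K:=C^\top C$ has the following properties.*

1. ***Spectral cliff.*** *We have $t_s=m$ for all $0\le s<m=\operatorname{rank}(K)$.*
2. ***Determinant ratio.*** *For $k=m$, greedy selects $[m]=\{1,\dots,m\}$ without ties, and some set $J$ of size $m$ satisfies*

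$$\frac{\det(K_{JJ})}{\det(K_{[m][m]})}=q^{-m}\binom{qm-1}{m}\ \xrightarrow[q\to\infty]{}\ \frac{m^m}{m!}=\exp(\Theta(m)).$$

**Discussion.** This recovers Theorem 2 of Khanna (2026), whose proof quotes the row orthogonality, the greedy path, and the asymptotics from Engler (1997). We keep Engler's layout of a diagonal block followed by scaled Hadamard blocks, but choose weights that make these facts immediate (Appendix A.2). Already at $q=2$ the ratio is $\Theta(2^m/\sqrt m)$, so $3m$ columns suffice for exponential failure.

## 5. A representative regime: Outliers above a broad bulk

**Construction.** Suppose that $\lambda_1\le L\lambda_{s+1}$ and $\mathrm{sr}_s(M)\ge n/\kappa$ for some $L,\kappa\ge1$. The first $s$ eigenvalues may dominate the trace, and $M$ may be singular.

**Proposition 3** *For $s<k\le n/(2\kappa)$, we have $\mathsf{gap}(M,k)\le L^s(2\kappa)^k$.*

**Proof** For $r<k$ we have $t_s-r\ge n/\kappa-k\ge n/(2\kappa)$. Hence $(n)_k/(t_s)_k\le(2\kappa)^k$, and the claim follows from (2). ∎

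This guarantee does not grow with $n$. By contrast, the bound on the gap from (3) is always at least $(n)_k/k^k$.

## 6. Conclusion and Future Work

**Conclusion.** A window endpoint is the trace of a clipped matrix. With this description, one averaging argument proves the bound for all windows and all greedy steps.

**Future work.** Our proof bounds the greedy and optimal determinants separately, and the two estimates need not be tight on the same input. It would be interesting to determine the largest possible gap for a prescribed spectrum.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

**Proof** Rescaling $A$ changes neither the greedy choices nor either side of (2) and (3), so assume $\lambda_{s+1}=1$. Let $B$ be obtained from $AA^\top$ by keeping its eigenvectors and replacing each eigenvalue $\lambda$ by $\min\{\lambda,1\}$. Since $AA^\top$ and $M$ have the same nonzero eigenvalues,

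$$B\preceq AA^\top,\qquad B\preceq I,\qquad \operatorname{tr}B=s+\sum_{i>s}\lambda_i=t_s.$$

**Step (i): The product bound.** Let $0\le r<k$. The $r$ selected columns have zero residual, and each of the others has squared residual at most $p_{r+1}$. Therefore

$$(n-r)\,p_{r+1}\ \ge\ \sum_{j=1}^n\|(I-P_r)v_j\|^2\ =\ \operatorname{tr}\big((I-P_r)AA^\top\big)\ \ge\ \operatorname{tr}\big((I-P_r)B\big)\ \ge\ t_s-r,$$

where the last step uses $\operatorname{tr}(P_rB)\le\operatorname{tr}P_r=r$. Each $t_s-r$ is positive, so by (1) the greedy determinant is at least $(t_s)_k/(n)_k$.

By interlacing, every set $S$ of size $k$ satisfies $\det(M_{SS})\le\lambda_1\cdots\lambda_k\le\lambda_1\cdots\lambda_s$. Dividing gives (2).

**Step (ii): The logarithmic form.** Now let $\delta>0$, and write $(t_s)_k=\prod_{j=1}^k(\delta+j)$. The last $s$ factors have product at least $s!$. For the first $m$ factors, use $\log(\delta+j)\ge\int_{\delta+j-1}^{\delta+j}\log x\,dx$. This gives

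$$\log(t_s)_k\ \ge\ \log(s!)+\int_\delta^{m+\delta}\log x\,dx\ =\ \log(s!)+m\log(m+\delta)-\Psi_{\rm right}(m,\delta).$$

Substitute this into the logarithm of (2). Since $\log(m+\delta)\ge\log m$, and $\lambda_1\cdots\lambda_s\le H_s^s$ by AM–GM, we obtain (3). ∎

**Remark 4** The last $s$ factors in Step (ii) have product exactly $s!\binom{t_s}{s}$. Keeping this value and the term $m\log(m+\delta)$ gives the improvement factor (4).

### A.2. Proof of Theorem 2

**Proof** Let $W\in\{\pm1\}^{m\times m}$ satisfy $WW^\top=mI$. A Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ has this property. Define

$$D:=\operatorname{diag}(\sqrt m,\sqrt{m-1},\dots,1),\qquad F:=\Big(I-\frac{D^2}{qm}\Big)^{1/2},\qquad C:=[\,D,\ \underbrace{FW,\dots,FW}_{q\text{ copies}}\,].$$

The matrix $F$ is diagonal, with diagonal entries in $(0,1)$.

**(a) Spectrum.** We have $CC^\top=D^2+qmF^2=qmI$. Thus $K$ has exactly $m$ nonzero eigenvalues, all equal, and $t_s=s+(m-s)=m$.

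**(b) Greedy path.** Suppose columns $1,\dots,i-1$ have been selected, where $1\le i\le m$. Projecting them out sets the first $i-1$ coordinates to zero. Column $i$ then has squared residual $m-i+1$, and the later columns of $D$ have less. A column of $FW$ retains $m-i+1$ entries of absolute value below 1, so it also has less. By induction, greedy selects $1,\dots,m$ in order.

**(c) Determinant ratio.** Let $J$ index one copy of $FW$. Since $\det(W)^2=m^m$,

$$\frac{\det(K_{JJ})}{\det(K_{[m][m]})}=\frac{\det(FW)^2}{\det(D)^2}=\frac{m^m}{m!}\prod_{j=1}^m\Big(1-\frac{j}{qm}\Big)=q^{-m}\binom{qm-1}{m}.$$

The product over $j$ tends to 1 as $q\to\infty$, and $m^m/m!=\exp(\Theta(m))$ by Stirling's formula. ∎
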